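# MURANA with Biased Learning: Tight Bounds for Greedy and Contractive Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance-reduced algorithm MURANA uses one family of stochastic operators to estimate the gradient and another one to learn the control variates. Both are assumed unbiased, although the gradient estimate is unbiased however the control variates are chosen. We determine the price of a bias in the second family. For three nested classes of contractive operators, we find the largest safe stepsize and the worst-case complexity, up to absolute constants. For top-$K$ sparsification in dimension $d$, the factor $d/K$ given by error-feedback arguments drops to its square root, times a logarithm that cannot be removed. Greedy learning is therefore polynomially faster than these arguments suggest, yet polynomially slower than random learning in the worst case. For general operators with contraction parameter $\alpha$, halving the update improves the factor $\alpha^{-1}$ to $\alpha^{-3/4}$, and no other damping gives a better order.

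## 1 Introduction

We study the problem

$$\operatorname*{minimize}_{x\in\mathbb R^d}\ R(x)+F(x),\qquad F:=\frac1M\sum_{m=1}^M F_m. \tag{1}$$

The functions $F_m$ are convex and $L$-smooth, their average $F$ is $\mu$-strongly convex with $\mu>0$, and $R$ is proper, closed and convex. We write $x^\star$ for the solution, $h_m^\star:=\nabla F_m(x^\star)$ and $\kappa:=L/\mu$. Each $F_m$ is held by a node, which sends compressed messages to a server.

### 1.1 Estimating gradients and learning control variates

In MURANA (Condat and Richtárik, 2022), node $m$ keeps a control variate $h_m^k$ and applies two operators to $\nabla F_m(x^k)-h_m^k$. The output of $\mathcal C_m^k$ serves to **estimate** the gradient, and the output of $\mathcal U_m^k$ serves to **learn** $h_m^\star$. When the two operators coincide, this is DIANA (Mishchenko et al., 2019).

Separating the two tasks raises a question. The gradient estimate is unbiased as soon as the $\mathcal C_m^k$ are, and its variance is controlled by the distances between $h_m^k$ and $\nabla F_m(x^k)$. So the only job of $\mathcal U_m^k$ seems to be to reduce these distances. If a node can send $K$ coordinates, sending the $K$ worst ones reduces the distance the most. **Does a greedy choice of $\mathcal U_m^k$ work as well as a random one? If not, how much does it lose?**

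### 1.2 Biased compression and error feedback

Biased compressors are usually analyzed through their contraction parameter $\alpha$, which is $K/d$ for top-$K$ (Beznosikov et al., 2023). EF21 (Richtárik et al., 2021) uses the control variates themselves as the gradient estimate and needs $\mathcal O(\kappa\alpha^{-1}\log(1/\epsilon))$ iterations; see Berg Thomsen et al. (2026) for a tight theory. EF-BV (Condat et al., 2022) unifies EF21 and DIANA. It uses one compressed vector, with two scalings, for both tasks, and with top-$K$ its guarantee is that of EF21.

The closest work is by Shulgin and Richtárik (2022), whose template allows any rule for the control variates. Their guarantees for learned control variates concern updates that are unbiased up to scaling. In particular, a biased compressor is first debiased, following Horváth and Richtárik (2021). Condat and Richtárik (2022) ask in general terms whether unbiasedness can be relaxed. We are not aware of any work that isolates the effect of a bias in the learning step.

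### 1.3 Contributions

Let $\omega_{\rm av}$ be the average gain of the $\mathcal C_m^k$, recalled in (2) below. We prove that stepsizes of order $1/(L(1+\chi))$ are safe and give the complexity

$$\mathcal O\Big(\big(\kappa(1+\chi)+\alpha^{-1}\big)\log(1/\epsilon)\Big),$$

where $\chi$ depends on how the control variates are learned:

| Learning operator | $\chi$ | Order for $\omega_{\rm av}=1$, $\alpha\to0$ |
|---|---|---|
| scaled unbiased (Condat and Richtárik, 2022) | $\omega_{\rm av}$ | $1$ |
| sparsifier, such as top-$K$ | $\sqrt{\omega_{\rm av}/\alpha}\,\log(2+\omega_{\rm av}/\alpha)$ | $\alpha^{-1/2}\log(1/\alpha)$ |
| firm, or contractive and halved | $\min\{\omega_{\rm av}/\alpha,\ \sqrt{\omega_{\rm av}}/\alpha^{3/4}\}$ | $\alpha^{-3/4}$ |
| contractive | $\sqrt{\omega_{\rm av}}/\alpha$ | $\alpha^{-1}$ |

The upper bound in the last row follows from the recursion behind EF21 and EF-BV. The two middle rows need different arguments. We also prove that **the last three rows are tight**, logarithm included, for every $M$ and every $\omega_{\rm av}\le1/\alpha$.

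## 2 Framework: MURANA with biased learning

### 2.1 Three classes of operators

The operators used at iteration $k$ are independent of the past. Their laws may vary with $k$, and they may depend on each other arbitrarily within an iteration. We assume that, for some $\omega_{\rm av}>0$ and all vectors $v_m$,

$$\mathbb E\,\mathcal C_m^k(v_m)=v_m,\qquad \mathbb E\Big\|\frac1M\sum_{m=1}^M\big(\mathcal C_m^k(v_m)-v_m\big)\Big\|^2\le\frac{\omega_{\rm av}}M\sum_{m=1}^M\|v_m\|^2. \tag{2}$$

Independent operators with relative variance $\omega_{\mathcal C}$ have $\omega_{\rm av}=\omega_{\mathcal C}/M$. Sampling one node uniformly has $\omega_{\rm av}=1$.

For $\alpha\in(0,1]$, we consider three classes of possibly random operators $\mathcal U$. Each condition must hold for every $v$.

- The **contractive** operators $\mathbb B(\alpha)$ satisfy $\mathbb E\|v-\mathcal U(v)\|^2\le(1-\alpha)\|v\|^2$.
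- The **firm** operators $\mathbb F(\alpha)$ are those of $\mathbb B(\alpha)$ with $\mathbb E\|\mathcal U(v)\|^2+\mathbb E\|v-\mathcal U(v)\|^2\le\|v\|^2$.
- The **sparsifiers** $\mathbb S(\alpha)$ are those of $\mathbb B(\alpha)$ with $\mathcal U(v)_j\in\{0,v_j\}$ for every $j$.

We have $\mathbb S(\alpha)\subset\mathbb F(\alpha)\subset\mathbb B(\alpha)$. Top-$K$ and unscaled rand-$K$ belong to $\mathbb S(K/d)$. Low-rank truncation and the scaled sign are firm, because they project $v$ orthogonally onto a subspace that depends on $v$. The next fact is an instance of the scaling relations of Beznosikov et al. (2023).

**Proposition 1 (Halving).** *If $\mathcal U\in\mathbb B(\alpha)$, then $\frac12\mathcal U\in\mathbb F(\alpha/2)$.*

*Proof.* Convexity gives $\mathbb E\|v-\frac12\mathcal U(v)\|^2\le(1-\frac\alpha2)\|v\|^2$. Firmness follows from the identity $\|\frac12u\|^2+\|v-\frac12u\|^2=\frac12\|v\|^2+\frac12\|v-u\|^2$. ∎

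We set $\nu:=\omega_{\rm av}/\alpha$ and

$$\chi_{\mathbb B}:=\frac{\sqrt{\omega_{\rm av}}}{\alpha},\qquad \chi_{\mathbb F}:=\min\Big\{\nu,\frac{\sqrt{\omega_{\rm av}}}{\alpha^{3/4}}\Big\},\qquad \chi_{\mathbb S}:=\sqrt\nu\,\log(2+\nu). \tag{3}$$

### 2.2 The algorithm

We keep the iteration of MURANA, without compression of the model updates. Only the assumption on the $\mathcal U_m^k$ changes.

> **Algorithm 1.** Input: $\gamma>0$, $\lambda\in(0,1]$, and $x^0,h_1^0,\dots,h_M^0\in\mathbb R^d$. For $k=0,1,\dots$:
>
> 1. $e_m^k:=\nabla F_m(x^k)-h_m^k$, for every $m$
> 2. $x^{k+1}:=\operatorname{prox}_{\gamma R}\Big(x^k-\frac\gamma M\sum_{m=1}^M\big(h_m^k+\mathcal C_m^k(e_m^k)\big)\Big)$
> 3. $h_m^{k+1}:=h_m^k+\lambda\,\mathcal U_m^k(e_m^k)$, for every $m$

### 2.3 Convergence results

We measure the error by

$$\Psi^k:=\|x^k-x^\star\|^2+\frac{\gamma^2\nu}M\sum_{m=1}^M\|h_m^k-h_m^\star\|^2 .$$

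**Theorem 1 (Linear convergence).** *There are absolute constants $c,C>0$ with the following property. Suppose that all the operators $\lambda\mathcal U_m^k$ belong to one of the classes $\mathbb B(\alpha)$, $\mathbb F(\alpha)$, $\mathbb S(\alpha)$, and let $\chi$ be the corresponding quantity in (3). If*

$$0<\gamma\le\frac{c}{L(1+\chi)},$$

*then, for every initialization and every $k\ge0$,*

$$\mathbb E\Psi^k\le C\exp\big(-c\min\{\gamma\mu,\alpha\}\,k\big)\,\Psi^0 .$$

The proof is in Appendix A. It does not show that $\Psi^k$ decreases at each step. It first shows that the gradients move no faster than a random walk: their mean squared displacement over $n$ iterations grows at most linearly in $n$. It then bounds the error of each class in tracking such a signal.

**Theorem 2 (Failure at larger stepsizes).** *There is an absolute constant $C'$ with the following property. Let $M\ge1$, $L>0$, $\alpha\in(0,1]$ and $0<\omega_{\rm av}\le1/\alpha$. Consider one of three cases:*

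- *the class $\mathbb B(\alpha)$, with $\lambda=1$;*
- *the class $\mathbb F(\alpha)$, with any given $\lambda\in(0,1]$;*
- *the class $\mathbb S(\alpha)$, with $\lambda=1$ and $\alpha=K/d$.*

*Let $\chi$ be the corresponding quantity in (3) and let $F_m=\frac L2\|\cdot\|^2$. There exist a deterministic $\mathcal U$ in the class, mutually independent $\mathcal C_m^k$ satisfying (2), an indicator function $R$ of a convex polyhedron, and an initialization, such that Algorithm 1 with $\mathcal U_m^k=\mathcal U$ and any*

$$\gamma\ge\frac{C'}{L(1+\chi)}$$

*satisfies $\|x^k-x^\star\|\ge\|x^0-x^\star\|>0$ and $\Psi^k\ge\Psi^0$, for every $k$ and every realization. In the third case, $\mathcal U$ is top-$K$ on $\mathbb R^d$.*

The proof is in Appendix B. The constraint converts the zero-mean noise into a prescribed periodic motion, chosen so that $\mathcal U$ tracks it badly. The tracking error in turn sustains the noise.

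**Corollary 1 (Tight complexity).** *Let $\lambda=1$, $\kappa\ge4$, $\alpha\le\frac12$, $\omega_{\rm av}\le1/\alpha$ and $0<\epsilon\le\frac12$. Fix one of the three classes, with $\alpha$ rational for $\mathbb S(\alpha)$. With the best constant stepsize, the number of iterations needed to guarantee $\mathbb E\Psi^k\le\epsilon\Psi^0$ for all admissible problems, operators and initializations is*

$$\Theta\Big(\big(\kappa(1+\chi)+\alpha^{-1}\big)\log(1/\epsilon)\Big). \tag{4}$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, Theorem 2 forces $\gamma<C'/(L(1+\chi))$. Taking $\mathcal C_m^k=\mathrm{Id}$ and $R=0$ gives gradient descent, which forces $\gamma<2/L$, hence $\gamma\mu\le\frac12$.

Keep these choices and let $F_m=\frac\mu2\|\cdot\|^2$. Starting from $x^0\ne0$ and $h_m^0=0$, we get $\Psi^k\ge(1-\gamma\mu)^{2k}\Psi^0$. This gives the first term of (4). Now start from $x^0=0$ and $h_m^0\neq0$, and let $\mathcal U_m^k$ be $\mathrm{Id}$ with probability $\alpha$ and $0$ otherwise. Then $\mathbb E\Psi^k\ge(1-\alpha)^k\Psi^0$, which gives the second term. ∎

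## 3 Particular case: top-$K$

We first recall the result for random learning (Condat and Richtárik, 2022, Section 2.3, with $b=\sqrt5-1$). If $\lambda\mathcal U_m^k$ is unscaled rand-$K$ and $\gamma\le1/(L(1+5\omega_{\rm av}))$, then MURANA converges linearly with factor at most $1-\min\{\gamma\mu,K/(3d)\}$.

Top-$K$ leaves a residual no larger than that of rand-$K$, on every input and for every draw. Nevertheless, for $\omega_{\rm av}=1$ and $d\ge2K$, Theorems 1 and 2 show that its safe stepsize is smaller by a factor of order exactly $\sqrt{d/K}\,\log(d/K)$.

On the positive side, greedy learning **benefits from the number of nodes**. Let the $\mathcal C_m^k$ be independent unbiased rand-$K$ compressors, so that each node sends $2K$ coordinates per iteration. We can take $\omega_{\rm av}=d/(KM)$, and Theorem 1 gives the complexity

$$\mathcal O\left(\Big(\kappa+\frac{\kappa d}{K\sqrt M}\log\Big(2+\frac{d}{K\sqrt M}\Big)+\frac dK\Big)\log\frac1\epsilon\right).$$

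The bound of EF21 is of order $\kappa(d/K)\log(1/\epsilon)$ for every $M$. Here, the coefficient of $\kappa$ is bounded once $M\ge(d/K)^2$, whereas an analysis by contraction alone requires $M\gtrsim(d/K)^3$.

### 3.1 Top-$K$ with sampling

Theorem 2 uses a constraint and operators $\mathcal C_m^k$ built for the purpose. The polynomial gap with rand-$K$ also appears without either of them. Let $M=2$ and sample one node uniformly for the gradient estimate: $\mathcal C_m^k(v)=2v$ if $m$ is sampled, and $0$ otherwise.

**Proposition 2 (Stalling on quadratics).** *Let $d=n+1$ with $n\ge1024$, and let $\gamma\ge10/(L\sqrt n)$. Consider Algorithm 1 with this sampling, top-$1$ learning, $\lambda=1$, $R=0$ and $h_1^0=h_2^0=0$. There exist $x^0\ne x^\star$ and two $L$-smooth, $\mu$-strongly convex quadratics, with $\gamma\mu=5/\sqrt n$, such that for every $T\ge1$, with probability at least $1-4T\exp(-\sqrt n/5120)$,*

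$$\max\{\|x^k-x^\star\|,\|x^{k+1}-x^\star\|\}\ge\|x^0-x^\star\|\qquad\text{for all }k\le T .$$

The proof is in Appendix C. One coordinate amplifies the noise and wins every selection, so the other coordinates are never learned. If moreover $\gamma\le1/(6L)$, rand-$1$ solves the same problem in $\mathcal O(d\log(1/\epsilon))$ iterations, while top-$1$ stalls for $\exp(\Omega(\sqrt d))$ iterations.

## 4 Particular case: general contractive compressors

In EF-BV, the recommended scaling $\lambda$ maximizes the guaranteed contraction parameter. For a deterministic compressor, this gives $\lambda=1$ (Condat et al., 2022, Proposition 2). When the gradient estimate is unbiased, this choice is polynomially suboptimal.

**Corollary 2 (Optimal damping).** *If the $\mathcal U_m^k$ belong to $\mathbb B(\alpha)$, then Algorithm 1 with $\lambda=\frac12$ and $\gamma=c/(L(1+2\chi_{\mathbb F}))$ has complexity*

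$$\mathcal O\left(\Big(\kappa+\kappa\min\Big\{\frac{\omega_{\rm av}}\alpha,\frac{\sqrt{\omega_{\rm av}}}{\alpha^{3/4}}\Big\}+\frac1\alpha\Big)\log\frac1\epsilon\right).$$

*For $\kappa,\alpha,\omega_{\rm av},\epsilon$ as in Corollary 1, no choice of $\lambda\in(0,1]$ and $\gamma>0$ has a worst-case complexity of smaller order over $\mathbb B(\alpha)$.*

*Proof.* Apply Proposition 1 and Theorem 1. Replacing $\alpha$ by $\alpha/2$ changes $\chi_{\mathbb F}$ and $\Psi^k$ by factors of at most $2$. For the lower bound, repeat the proof of Corollary 1 with the second case of Theorem 2. The other examples in that proof remain valid for every $\lambda\in(0,1]$. ∎

## 5 Conclusion

The contraction parameter of the learning operator does not determine the speed of MURANA. With the same $\alpha$ and an unbiased gradient estimate, unbiased, sparsifying, firm and general operators lead to four different complexities. We have not optimized the absolute constants, and we leave three questions open:

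1. Theorem 2 is a worst case over the $\mathcal C_m^k$. Can top-$K$ learning match DIANA when they are specifically independent rand-$K$ compressors?
2. Is the logarithm in $\chi_{\mathbb S}$ still necessary when $R=0$?
3. How do the bounds change when the model updates are compressed too?

## Appendix A. Proof of Theorem 1

By scaling and translation, we assume that $L=1$ and $x^\star=0$. Replace $F_m$ by $F_m-\langle h_m^\star,\cdot\rangle$, $R$ by $R+\langle\nabla F(0),\cdot\rangle$, and $h_m^k$ by $h_m^k-h_m^\star$. This changes neither $x^k$ nor $e_m^k$. After subtracting constants, we have $h_m^\star=0$, $F_m\ge F_m(0)=0$ and $R\ge R(0)=0$. We set $\Phi:=F+R$ and take $c\le\frac12$, so that $\gamma\le\frac12$.

Bold letters denote $M$-tuples of vectors, with $\|\mathbf v\|^2:=\frac1M\sum_m\|v_m\|^2$ and the associated inner product. The map $\mathbf g(x):=(\nabla F_m(x))_m$ satisfies

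$$\|\mathbf g(x)-\mathbf g(y)\|\le\|x-y\|,\qquad\|\mathbf g(x)\|^2\le2\Phi(x),\qquad\mu\|x\|^2\le2\Phi(x). \tag{5}$$

Fix a horizon $N\ge0$. Let $\mathbf g^k:=\mathbf g(x^k)$ for $0\le k\le N$, and $\mathbf g^k:=0$ for all other $k\in\mathbb Z$. Define

$$\mathbf u^k:=\mathbf h^{k+1}-\mathbf h^k,\qquad H:=\|\mathbf h^0\|^2,\qquad S:=\sum_{k=0}^N\mathbb E\|\mathbf e^k\|^2,\qquad Q:=\|x^0\|^2+2\gamma^2\omega_{\rm av}S .$$

By induction, all iterates have finite second moments, so $Q$ is finite.

### A.1 Motion of the gradients

**Lemma 1.** *We have $\mathbb E\|\mathbf g^k\|^2\le\mathbb E\|x^k\|^2\le Q$ for $0\le k\le N$. Moreover, for every $n\ge1$,*

$$\sum_{k=0}^N\mathbb E\|x^k\|^2\le\frac{2Q}{\gamma\mu},\qquad\sum_{k\in\mathbb Z}\mathbb E\|\mathbf g^k\|^2\le\frac{2Q}\gamma,\qquad\sum_{k\in\mathbb Z}\mathbb E\|\mathbf g^{k+n}-\mathbf g^k\|^2\le8nQ .$$

*Proof.* We start with a standard inequality; compare Xiao and Zhang (2014). Write $x=x^k$ and $x^+=x^{k+1}$, and let $\nabla F(x)+\xi$ be the gradient estimate. For $y\in\operatorname{dom}R$, optimality of the proximal step, smoothness and convexity give

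$$\begin{aligned}\gamma R(x^+)&\le\gamma R(y)+\langle x-x^+-\gamma\nabla F(x)-\gamma\xi,\,x^+-y\rangle,\\ F(x^+)&\le F(y)+\langle\nabla F(x),x^+-y\rangle+\tfrac12\|x^+-x\|^2 .\end{aligned}$$

Therefore

$$\|x^+-y\|^2+2\gamma\Phi(x^+)\le\|x-y\|^2+2\gamma\Phi(y)-(1-\gamma)\|x^+-x\|^2-2\gamma\langle\xi,x^+-y\rangle .$$

We have $-2\gamma\langle\xi,x^+-x\rangle\le\frac12\|x^+-x\|^2+2\gamma^2\|\xi\|^2$. If $y$ is square integrable and determined before the draws of iteration $k$, then $\langle\xi,x-y\rangle$ has mean zero. By (2),

$$\mathbb E\|x^{k+1}-y\|^2+2\gamma\,\mathbb E\Phi(x^{k+1})\le\mathbb E\|x^k-y\|^2+2\gamma\,\mathbb E\Phi(y)+2\gamma^2\omega_{\rm av}\mathbb E\|\mathbf e^k\|^2 . \tag{6}$$

Summing (6) with $y=0$ gives $\mathbb E\|x^k\|^2\le Q$ and $2\gamma\sum_{k=1}^N\mathbb E\Phi(x^k)\le Q$. Together with (5), this proves all claims but the last.

For $1\le k\le N-n$, we sum (6) over iterations $k,\dots,k+n-1$ with $y=x^k$. Since $\Phi\ge0$,

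$$\mathbb E\|\mathbf g^{k+n}-\mathbf g^k\|^2\le\mathbb E\|x^{k+n}-x^k\|^2\le2\gamma n\,\mathbb E\Phi(x^k)+2\gamma^2\omega_{\rm av}\sum_{i=k}^{k+n-1}\mathbb E\|\mathbf e^i\|^2 .$$

These terms add up to at most $2nQ$. The term $k=0$ is at most $4Q$. In every other nonzero term, exactly one of $k$ and $k+n$ lies in $[0,N]$. There are at most $2n$ such terms, each at most $Q$. The total is at most $(4n+4)Q\le8nQ$. ∎

### A.2 Tracking error

**Lemma 2.** *Let $\Gamma:=1/\alpha$ for $\mathbb B(\alpha)$, $\Gamma:=\min\{1/\gamma,1/\sqrt\alpha\}$ for $\mathbb F(\alpha)$, and $\Gamma:=(1+\log(1/\gamma))^2$ for $\mathbb S(\alpha)$. For an absolute constant $C_0\ge1$,*

$$\max\big\{\alpha S,\ \mathbb E\|\mathbf h^N\|^2\big\}\le C_0(H+\Gamma Q).$$

*Proof.* Note that $\Gamma\ge1$ in all cases.

**Contractive operators.** We use the recursion of EF21. For $1\le k\le N$, we have $\mathbf e^k=(\mathbf e^{k-1}-\mathbf u^{k-1})+(\mathbf g^k-\mathbf g^{k-1})$. Young's inequality gives

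$$\mathbb E\|\mathbf e^k\|^2\le\Big(1-\frac\alpha2\Big)\mathbb E\|\mathbf e^{k-1}\|^2+\frac3\alpha\,\mathbb E\|\mathbf g^k-\mathbf g^{k-1}\|^2 .$$

By summation and Lemma 1, both $\alpha S/2$ and $\mathbb E\|\mathbf e^N\|^2$ are at most $2H+2Q+24Q/\alpha$. We conclude with $\mathbf h^N=\mathbf g^N-\mathbf e^N$.

**Firm operators.** We compare $\mathbf h^k$ with a reference sequence $\mathbf r^k$, chosen below, with $\mathbf r^{-1}=0$. For $0\le k\le N$, set

$$\mathbf s^k:=\mathbf g^k-\mathbf r^k,\qquad\mathbf v^k:=\mathbf r^k-\mathbf r^{k-1},\qquad\mathbf p^k:=\mathbf r^k-\mathbf h^k=\mathbf e^k-\mathbf s^k .$$

Also set $\mathbf q^k:=\mathbf r^{k-1}-\mathbf h^k$. The decrease $a^k:=\|\mathbf e^k\|^2-\|\mathbf e^k-\mathbf u^k\|^2$ satisfies $\mathbb Ea^k\ge\alpha\mathbb E\|\mathbf e^k\|^2$ by contraction, and $\mathbb Ea^k\ge\mathbb E\|\mathbf u^k\|^2$ by firmness. Since $\mathbf q^{k+1}=\mathbf p^k-\mathbf u^k$ and $\mathbf q^k=\mathbf p^k-\mathbf v^k$,

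$$\begin{aligned}\|\mathbf q^{k+1}\|^2&=\|\mathbf p^k\|^2-a^k+2\langle\mathbf s^k,\mathbf u^k\rangle\le\|\mathbf p^k\|^2-a^k+\tfrac12\|\mathbf u^k\|^2+2\|\mathbf s^k\|^2,\\ \|\mathbf p^k\|^2&=\|\mathbf q^k\|^2+2\langle\mathbf e^k-\mathbf s^k,\mathbf v^k\rangle-\|\mathbf v^k\|^2\le\|\mathbf q^k\|^2+\tfrac\alpha4\|\mathbf e^k\|^2+\tfrac4\alpha\|\mathbf v^k\|^2+\|\mathbf s^k\|^2 .\end{aligned}$$

We combine these inequalities, take expectations and telescope from $\mathbf q^0=-\mathbf h^0$. This gives

$$\max\Big\{\frac{\alpha S}4,\ \mathbb E\|\mathbf q^N\|^2\Big\}\le H+\sum_{k=0}^N\Big(3\,\mathbb E\|\mathbf s^k\|^2+\frac4\alpha\,\mathbb E\|\mathbf v^k\|^2\Big). \tag{7}$$

With $\mathbf r^k:=0$, the sum in (7) is at most $6Q/\gamma$.

Alternatively, take $\mathbf r^k:=\frac1n\sum_{i=0}^{n-1}\mathbf g^{k-i}$. Jensen's inequality and Lemma 1 give $\sum_k\mathbb E\|\mathbf s^k\|^2\le4nQ$. Since $\mathbf v^k=(\mathbf g^k-\mathbf g^{k-n})/n$, we also have $\sum_k\mathbb E\|\mathbf v^k\|^2\le8Q/n$. For $n=\lceil\alpha^{-1/2}\rceil$, the sum in (7) is then at most $56Q/\sqrt\alpha$.

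For both choices, $\mathbb E\|\mathbf r^{N-1}\|^2\le Q$. We conclude with $\mathbf h^N=\mathbf r^{N-1}-\mathbf q^N$.

**Sparsifiers.** For a finitely supported $f:\mathbb Z\to\mathbb R$, define the square variation

$$V(f):=\sup_{t_0<\dots<t_p}\Big(\sum_{i=1}^p|f(t_i)-f(t_{i-1})|^2\Big)^{1/2}.$$

We claim that, for every integer $J\ge0$,

$$V(f)^2\le4(J+1)\Big(\sum_{\ell=0}^{J-1}2^{-\ell}\sum_{k\in\mathbb Z}|f(k+2^\ell)-f(k)|^2+2^{-J}\sum_{k\in\mathbb Z}f(k)^2\Big). \tag{8}$$

This is the dyadic argument of Rademacher and Menshov, in the variational form of Lewko and Lewko (2012), truncated at scale $2^J$. To prove it, fix $s\in\mathbb Z$ and let $Z_\ell:=s+2^\ell\mathbb Z$. Let $V_\ell$ be the square variation of $f$ restricted to $Z_\ell$, and let $D_\ell^2:=\sum_{k\in Z_\ell}|f(k+2^\ell)-f(k)|^2$.

Round an increasing sequence in $Z_\ell$ down to $Z_{\ell+1}$. The rounded sequence is nondecreasing, and the changes in the values of $f$ form a vector of norm at most $D_\ell$. Hence $V_\ell\le V_{\ell+1}+2D_\ell$. Also, $V_J\le2(\sum_{k\in Z_J}f(k)^2)^{1/2}$. We sum these inequalities, apply Cauchy–Schwarz, and average over $s=0,\dots,2^J-1$. This proves (8).

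Now apply (8), with $J=\lceil\log_2(1/\gamma)\rceil$, to each coordinate path $f_{m,j}(k):=(g_m^k)_j$. By Lemma 1,

$$W:=\frac1M\sum_{m,j}\mathbb E\,V(f_{m,j})^2\le4(J+1)(8J+2)Q\le128\,\Gamma Q .$$

Whenever $(h_m^k)_j$ changes, its new value is $f_{m,j}(k)$. So each change after the first is the increment of $f_{m,j}$ since the previous change. As $f_{m,j}(-1)=0$, every realization satisfies

$$\sum_{k=0}^N(u_m^k)_j^2\le2(h_m^0)_j^2+2V(f_{m,j})^2,\qquad(h_m^N)_j^2\le(h_m^0)_j^2+V(f_{m,j})^2 .$$

Finally, $\|\mathbf u^k\|^2=\|\mathbf e^k\|^2-\|\mathbf e^k-\mathbf u^k\|^2$, so $\mathbb E\|\mathbf u^k\|^2\ge\alpha\mathbb E\|\mathbf e^k\|^2$. Thus $\alpha S\le2H+2W$ and $\mathbb E\|\mathbf h^N\|^2\le H+W$. ∎

### A.3 Linear convergence

For a small enough absolute constant $c$, the stepsize condition implies

$$4C_0\gamma^2\nu\Gamma\le1. \tag{9}$$

Indeed, $\gamma^2\nu\Gamma\le c^2$ for $\mathbb B(\alpha)$, and $\gamma^2\nu\Gamma\le c$ for $\mathbb F(\alpha)$. For $\mathbb S(\alpha)$, the map $\gamma\mapsto\gamma(1+\log(1/\gamma))$ increases on $(0,1]$. Using $\sqrt\nu\le2\chi_{\mathbb S}$ and $1+\chi_{\mathbb S}\le(2+\nu)^2$, we get $\gamma\sqrt{\nu\Gamma}\le2c\,(2+\log(1/c))$, which tends to $0$ with $c$.

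Lemma 2 and (9) give $Q\le\|x^0\|^2+2C_0\gamma^2\nu H+Q/2$, so that $Q\le4C_0\Psi^0$. By Lemmas 1 and 2, and since $\mathbf h^k=\mathbf g^k-\mathbf e^k$,

$$\mathbb E\Psi^N\le Q+C_0\gamma^2\nu H+\frac Q4,\qquad\sum_{k=0}^N\mathbb E\Psi^k\le\frac{2Q}{\gamma\mu}+2\gamma^2\nu\Big(S+\frac{2Q}\gamma\Big)\le\Big(\frac3{\gamma\mu}+\frac1\alpha\Big)Q .$$

Set $\tau:=1/\min\{\gamma\mu,\alpha\}$ and $C_1:=16C_0$. We have shown that, for every $N$,

$$\mathbb E\Psi^N\le C_1\Psi^0,\qquad\sum_{k=0}^N\mathbb E\Psi^k\le C_1\tau\Psi^0 . \tag{10}$$

We finish with an argument in the style of Datko (1970). The bounds (10) hold for every initialization and every admissible sequence of operators. So they also hold conditionally, starting from any iteration. In particular, $\mathbb E\Psi^N\le C_1\mathbb E\Psi^k$ for $k\le N$. Summing over $k$ gives $(N+1)\mathbb E\Psi^N\le C_1^2\tau\Psi^0$.

Thus every block of $N_0:=\lceil2C_1^2\tau\rceil$ iterations at least halves the expected error. It follows that $\mathbb E\Psi^k\le C_12^{-\lfloor k/N_0\rfloor}\Psi^0$. Decreasing $c$ if necessary proves the theorem. ∎

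## Appendix B. Proof of Theorem 2

We assume that $L=1$. If $\chi$ is below a given absolute constant, we can choose $C'$ so that the stepsize condition implies $\gamma\ge2$. The conclusion then holds with $\mathcal C_m^k=\mathrm{Id}$, $R=0$, $h_m^0=0$ and $x^0\ne0$.

We may therefore assume that $\chi_{\mathbb B}\ge5$ in the first case, and that $\nu\ge10^8$ in the other two. In the latter cases, $\alpha\le\nu^{-1/2}\le10^{-4}$, because $\omega_{\rm av}\le1/\alpha$.

### B.1 Sustaining a periodic motion with noise

Goujaud et al. (2023) use convex hulls of cycles to build deterministic counterexamples for the heavy-ball method. Our construction is related, but draws its energy from the noise.

Let $(z^k)_{k\in\mathbb Z}$ and $(w^k)_{k\in\mathbb Z}$ have period $P\ge2$. Suppose that $w^0,\dots,w^{P-1}$ are orthonormal and orthogonal to all the $z^k$.

**Lemma 3.** *Suppose that, for some $B\ge1$, $D>0$ and $h^0$:*

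1. *The $z^k$ sum to zero over a period and have a common norm, at most $\sqrt B$.*
2. *For all $k$ and $l$, $\langle z^k-z^{k-1},z^k-z^l\rangle\le26$.*
3. *For every choice of signs in $x^k=z^k\pm w^k$, the recursion $h^{k+1}=h^k+\lambda\mathcal U(x^k-h^k)$ satisfies $\|x^k-h^k\|\ge D$ and $\|h^k\|\ge\|h^0\|$ for all $k\ge0$.*
4. *The number $\Lambda:=D\sqrt{\omega_{\rm av}/2}$ satisfies $\Lambda\ge6B$.*

*Then the conclusion of Theorem 2 holds for every $\gamma\ge56/\Lambda$.*

*Proof.* Let $R$ be the indicator of $\mathcal X:=\operatorname{conv}\{z^k\pm w^k:k\in\mathbb Z\}$. Condition 1 gives $0\in\mathcal X$, so $x^\star=0$ and $h_m^\star=0$. Let the $b_m^k$ be independent Bernoulli variables with mean $1/(2M)$, and define

$$\mathcal C_m^k(v):=v+\sqrt{2\omega_{\rm av}}\,\big(Mb_m^k-\tfrac12\big)\,\|v\|\,w^{k+1}.$$

These operators are independent and unbiased, with relative variance at most $M\omega_{\rm av}$. So they satisfy (2). Start from $x^0=z^0+w^0$ and $h_m^0=h^0$. All nodes then have the same control variate $h^k$.

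We show by induction that $x^k\in\{z^k\pm w^k\}$. Suppose that this holds up to index $k-1$. Then $x^k$ is the projection onto $\mathcal X$ of

$$y:=(1-\gamma)x^{k-1}+\beta w^k,\qquad\beta:=-\gamma\sqrt{2\omega_{\rm av}}\Big(\sum_mb_m^{k-1}-\frac12\Big)\|x^{k-1}-h^{k-1}\| .$$

The sum of the $b_m^{k-1}$ is an integer. Hence $|\beta|\ge\gamma\Lambda\ge28+3\gamma B$.

Let $p:=z^k+\operatorname{sign}(\beta)w^k$. To show that $x^k=p$, it suffices to check that $\langle y-p,v-p\rangle\le0$ for every generating point $v$ of $\mathcal X$. For $v=z^k-\operatorname{sign}(\beta)w^k$, this inner product is $-2(|\beta|-1)\le0$. For $v=z^l\pm w^l$ with $l\not\equiv k \pmod P$, it is at most

$$\langle z^k-z^{k-1},z^k-z^l\rangle+\gamma\langle z^{k-1},z^k-z^l\rangle+|1-\gamma|-(|\beta|-1)\le28+\gamma(2B+1)-|\beta|\le0 .$$

This completes the induction. So $\|x^k\|$ is constant and positive, and $\Psi^k\ge\Psi^0$ by condition 3. ∎

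It remains to meet these four conditions with $\Lambda$ at least a constant times $\chi$. In each case, the $w^k$ are basis vectors of $P$ additional coordinates, on which $h^0$ is zero.

### B.2 Contractive operators

Let $\rho:=\sqrt{1-\alpha}$ and $\mathcal U:=(1+\rho)\mathrm{Id}\in\mathbb B(\alpha)$. Take $P=2$, $B=1$, and $z^k=(-1)^k$ on the first coordinate. Conditions 1 and 2 hold.

On the first coordinate, the error $e^k=x^k-h^k$ satisfies $e^{k+1}=-\rho e^k+z^{k+1}-z^k$. Choose $h^0$ so that $e^0=D:=2/(1-\rho)$. Then $e^k=Dz^k$ and $h^k=(1-D)z^k$ on this coordinate, which gives condition 3. Since $D\ge2/\alpha$, we have $\Lambda\ge\sqrt2\,\chi_{\mathbb B}\ge6$.

### B.3 Firm operators

Set

$$P:=\Big\lfloor\frac1{\lambda\sqrt\alpha}\Big\rfloor,\qquad\theta:=\frac{2\pi}P,\qquad\delta:=\frac{2\theta^2}\lambda .$$

Then $2\pi\lambda\sqrt\alpha\le\theta\le4\pi\lambda\sqrt\alpha\le\lambda/2$, and so $\delta\le\theta\le\frac12$.

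Identify the first two coordinates with the complex plane. Let $\mathcal U$ act on this plane as multiplication by $u:=(1-(1-\delta)\mathrm e^{i\theta})/\lambda$, and as the identity on the other coordinates. We have

$$|u|^2=\frac{\delta^2+2(1-\delta)(1-\cos\theta)}{\lambda^2}\le\frac{2\theta^2}{\lambda^2}=\frac\delta\lambda\le\operatorname{Re}u .$$

Hence $|u|^2+|1-u|^2\le1$ and $|1-u|^2\le1-\delta/\lambda\le1-\alpha$. So $\mathcal U\in\mathbb F(\alpha)$.

Take $B:=\min\{\alpha^{-1/2},\nu/360^2\}\ge1$ and $z^k:=\sqrt B\,\mathrm e^{ik\theta}$. Condition 1 holds. The inner product in condition 2 is at most $2B\theta\le8\pi<26$.

In the plane, $e^{k+1}=(1-\delta)\mathrm e^{i\theta}e^k+z^{k+1}-z^k$. For a suitable $h^0$, the solution is $e^k=\delta^{-1}(1-\mathrm e^{-i\theta})z^k$. The planar part of $h^k$ then has constant modulus, and

$$|e^k|\ge\frac{2\theta}{\pi\delta}\sqrt B=\frac{\lambda\sqrt B}{\pi\theta}\ge\frac1{40}\sqrt{\frac B\alpha}=:D .$$

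This gives condition 3. Finally, $\Lambda\ge\sqrt{B\nu}/60\ge6B$, and $\sqrt{B\nu}\ge\chi_{\mathbb F}/360$.

### B.4 Top-$K$

Set $n:=\lfloor1/(3\alpha)\rfloor\ge1/(4\alpha)$ and $P:=2n$. We describe the construction for top-$1$ on $3n$ coordinates. To embed it in $\mathbb R^d$, replace the basis vectors by the normalized indicators of $3n$ disjoint blocks of $K$ coordinates. This embedding is an isometry. The largest error below is always attained at a unique coordinate, so top-$K$ selects exactly the corresponding block.

Let $B:=\sqrt\nu/100$, so that $100\le B\le n/25$ and $B\ge\nu^{1/4}$. Let $I$ be the set of odd integers in $[n/B,n)$. Define the traveling peak

$$\phi(t):=\sum_{q\in I}\frac1q\cos\frac{\pi qt}n,\qquad z_j^k:=\phi(k-j),\quad j=0,\dots,n-1 .$$

We have $\phi(t+n)=-\phi(t)$. Since $\min I\le3n/B$ and $\max I\ge n-2$, comparison with an integral gives

$$\phi(0)\ge\tfrac12\log(B/3)\ge\tfrac14\log B>1 .$$

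Moreover, $|\phi(t)|<\phi(0)$ unless $t\in n\mathbb Z$. Indeed, equality forces all the cosines to have the same value $\pm1$, and two consecutive elements of $I$ then give $t\in n\mathbb Z$.

**Conditions 1 and 2.** The $z^k$ sum to zero over a period, because $z^{k+n}=-z^k$. Orthogonality of the Fourier modes modulo $2n$ gives

$$\langle z^k,z^l\rangle=G(k-l),\qquad G(t):=\frac n2\sum_{q\in I}\frac1{q^2}\cos\frac{\pi qt}n .$$

In particular, $\|z^k\|^2=G(0)\le n/\min I\le B$.

Next, we use the classical bound $|\sum_{q\in I}q^{-1}\sin(qy)|\le1+\pi/2$, valid for all real $y$. To check it, reduce by symmetry to $0<y\le\pi/2$. The terms with $q\le1/y$ contribute at most $1$. Sums of $\sin(qy)$ over consecutive odd $q$ have modulus at most $1/\sin y\le\pi/(2y)$. So, by Abel summation, the other terms contribute at most $\pi/2$.

It follows that $|G'|\le\frac\pi2(1+\frac\pi2)<5$. Therefore

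$$\langle z^k-z^{k-1},z^k-z^l\rangle=G(0)-G(1)+G(k-1-l)-G(k-l)\le10 .$$

**Condition 3.** Set $h_j^0:=-\phi(0)$ for $0\le j<n$. We claim that $h^k$ vanishes on the additional coordinates, and that

$$h_j^k=-\phi(t-j),\quad\text{where $t$ is the first integer $\ge k$ with $t\equiv j \pmod n$.}$$

This holds for $k=0$. Suppose that it holds for $k$, so that $|h_j^k|=\phi(0)$ for $0\le j<n$. The coordinate $j\equiv k$ has an error of modulus $2\phi(0)$. The other coordinates $j<n$ have strictly smaller errors, and the additional coordinates have errors at most $1$. So top-$1$ selects $j\equiv k$ and sets $h_j^{k+1}=\phi(k-j)=-\phi(k+n-j)$. This proves the claim.

Consequently, $\|h^k\|=\sqrt n\,\phi(0)$ for all $k$, and

$$\|x^k-h^k\|\ge\sqrt n\,\phi(0)-\sqrt B\ge\tfrac45\sqrt n\,\phi(0)=:D .$$

**Condition 4.** We have $\Lambda\ge\sqrt\nu\,\phi(0)/4\ge25B$. Since $\phi(0)\ge\frac1{16}\log\nu$, we also have $\Lambda\ge\chi_{\mathbb S}/128$. This completes the proof of Theorem 2. ∎

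## Appendix C. Proof of Proposition 2

Set $\eta:=10/\sqrt n\le1$ and $\ell:=\eta/\gamma\le L$. Consider the orthonormal vectors $a:=(1,0,\dots,0)$ and $b:=(0,1,\dots,1)/\sqrt n$. Define

$$A:=\frac\ell2\mathrm{Id}+\frac\ell4(a+b)(a+b)^\top,\qquad F_{1,2}(x):=\frac12\langle x,Ax\rangle\pm\sqrt n\,\langle b,x\rangle,\qquad x^0:=2A^{-1}a .$$

The eigenvalues of $A$ are $\mu=\ell/2$ and $\ell$. We have $x^\star=0$ and $\|x^0\|\le4/\ell$.

Let $\sigma_k=\pm1$ encode the sampled node. Consider plain stochastic gradient descent, $\hat x^{k+1}=\hat x^k-\gamma(A\hat x^k+\sigma_k\sqrt n\,b)$, started at $x^0$. Its iterates stay in the span of $a$ and $b$, so we can write $A\hat x^k=s_ka+t_kb$. Each of $s_k$ and $t_k$ is a deterministic term of modulus at most $2\le\sqrt n/16$, plus a Rademacher sum. The squared coefficients of this sum add up to at most

$$\gamma^2n\sum_{i\ge0}\|(\mathrm{Id}-\gamma A)^iAb\|^2\le\frac{n\eta}{2-\eta}\le n\eta .$$

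By Hoeffding's inequality and a union bound, with probability at least $1-4T\exp(-\sqrt n/5120)$,

$$|s_k|\le\sqrt n/8\quad\text{and}\quad|t_k|\le\sqrt n/8\qquad\text{for all }k\le T. \tag{11}$$

On this event, we show by induction that $x^k=\hat x^k$ and $h_1^k=h_2^k=s_{k-1}a$ for $k\le T+1$, where $s_{-1}:=0$. This holds for $k=0$. Suppose that it holds for some $k\le T$. The two control variates are equal, so they cancel in the gradient estimate, and $x^{k+1}=\hat x^{k+1}$.

At both nodes, the first coordinate of the error is $s_k-s_{k-1}$. It equals $2$ if $k=0$. Otherwise,

$$|s_k-s_{k-1}|=\frac\eta4\,\big|3s_{k-1}+t_{k-1}+\sigma_{k-1}\sqrt n\big|\ge\frac{\eta\sqrt n}8=\frac{10}8 .$$

Every other coordinate has an error of modulus $|t_k/\sqrt n\pm1|\le9/8$. So both nodes select the first coordinate, which completes the induction.

Finally, on the event (11) and for every $k\le T$,

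$$\|x^{k+1}-x^k\|\ge\gamma\,|t_k+\sigma_k\sqrt n|\ge\frac78\gamma\sqrt n>\frac8\ell\ge2\|x^0\| .$$

The triangle inequality gives the result. ∎
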